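# Invertible divided differences do not suffice: a superpolynomial lower bound for solving equations

Claude

*Autonomous unpublished manuscript*

#### Abstract

Convergence theorems for inverse free and secant-type methods commonly assume that the divided differences are invertible and have a modulus of continuity. We show that invertibility alone is not enough for efficient solution by any method. Consider operators $F:\mathbb R^n\to\mathbb R^n$ with $\|F(0)\|\le1$ that have divided differences bounded, together with their inverses, by $K$. For every $p$ there is a dimension $n$ such that, for all sufficiently large $K$, every randomized method making $K^p$ evaluations finds a point with $\|F(x)\|\le1/2$ with probability at most $K^{-p}$ on some such operator. This holds in exact arithmetic, even if an evaluation returns all local information about $F$. Hence the number of evaluations needed is not polynomial in $n$ and $K$. The case of fixed $K$ and growing $n$ is not settled here.

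AMS Mathematics Subject Classification (2020): 65H10; 65Y20; 68Q17; 47J05

Key words and phrases: divided differences; Broyden's method; nondifferentiable operator; bi-Lipschitz map; evaluation complexity

## 1. Introduction

We ask how many evaluations are needed to approximate the solution of

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous but need not be differentiable.

The inverse free method of Broyden [5],

$$x_+=x-AF(x),\qquad y=F(x_+)-F(x),\qquad A_+=A-\frac{AF(x_+)\langle y,\cdot\rangle}{\langle y,y\rangle},$$

uses one value of $F$ per step. Galperin [8] and Argyros and George [2] study it through divided differences (dd) that are invertible and regularly continuous. Their criteria require the first step to be small in terms of the modulus of continuity, and the purpose of [2] is to relax this requirement. See [10] for related work on the secant method.

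The natural goal of this line of work is a method that needs invertibility alone. Suppose that for all $x\ne y$ there is a dd with

$$\|[x,y;F]\|\le K,\qquad \|[x,y;F]^{-1}\|\le K.\tag{1.2}$$

Then (1.1) has a unique solution, and the residual gives the error within a factor $K$. The residual has no other local minimum. Every $x$ is joined to the solution by a path of length at most $K\|F(x)\|$ along which the residual decreases. One might therefore expect some method to halve the residual at a cost polynomial in $n$ and $K$.

We prove that there is no such method, deterministic or randomized. For every $p$, in a dimension depending only on $p$, more than $K^p$ evaluations are needed for all large $K$ (Theorem 3.6). Derivatives and generalized Jacobians at the evaluation points do not help. With Lipschitz continuous dd, in contrast, the cost is polynomial in $n$, $K$ and the Lipschitz constant (Proposition 4.2).

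Exponential lower bounds are known for general Lipschitz equations [14] and for Brouwer fixed points [3, 6, 11, 13]. These results do not impose (1.2). Well conditioned linear systems can require $n$ matrix-vector products [7], but $n$ products also suffice. A dimensional barrier for a class of gradient equations with uniformly nondegenerate Hessians is given in [15]; compare Remark 4.3. To our knowledge, no superpolynomial bound was known under (1.2) on the whole space.

Several of our tools are borrowed. Hiding a zero at the end of a long tube is due to Hirsch, Papadimitriou and Vavasis [11]. Random hidden paths are used in [1, 3, 6], and codes are combined with such paths in [13]. Lemma 2.6 is related to the hardness of approximate Sperner problems [9]. Embedding a noninvertible map in an invertible one by shears is the device of Feistel networks and reversible computation [4]; see [12] for bi-Lipschitz extension with extra dimensions. The new ingredient is a recursion in which each level multiplies the cost by a large factor, while the Lipschitz constants grow only by a bounded factor.

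Section 2 fixes the model and builds the auxiliary maps. Section 3 contains the recursion and the lower bound. Section 4 compares the cases with and without a modulus of continuity.

## 2. Preliminaries: divided differences, hidden paths and sieves

**Definition 2.1.** A dd of $F$ at $x,y$ is a matrix satisfying $[x,y;F](y-x)=F(y)-F(x)$. The class $\mathcal F(n,K)$ consists of the operators on $\mathbb R^n$ that satisfy (1.2) and $\|F(0)\|\le1$.

An *evaluation* at $x$ returns the germ of $F$ at $x$. A *method* chooses each evaluation point, and finally its output, as a measurable function of the earlier answers and of its own random numbers. Only evaluations are counted.

**Remark 2.2.** Condition (1.2) is equivalent to

$$K^{-1}\|x-y\|\le\|F(x)-F(y)\|\le K\|x-y\|,$$

since the dd can be taken to be a multiple of an orthogonal matrix. Such an $F$ is onto, because its range is closed and, by invariance of domain, open.

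Fix an integer $q\ge1$ and put

$$b=2q+1,\qquad k=2b,\qquad m=9k.$$

The integer $M$ is always sufficiently large in terms of $q$, and $C$ denotes constants that depend only on $q$. A quantity is *polynomial* if it is at most $M^e$ for an **absolute** exponent $e$, independent of $q$.

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, $\mathbf 1=(1,\dots,1)$, $s^+=\max\{s,0\}$ for real $s$, and $\mathbb T=\mathbb R/\mathbb Z$. Distances refer to $|\cdot|$ unless stated otherwise. A *cutoff* is a Lipschitz function with values in $[0,1]$. A map is *equivariant* if it commutes with integer translations. For $y\in\mathbb R^m$, let $\operatorname{gap}(y)$ be the distance from $y$ to the set of points with at least $4k$ integer coordinates.

We use two unit speed curves $\gamma$ in $\mathbb R^b$. The *straight* curve is $\gamma(\lambda)=\lambda e_1$. The *long* curve starts along the same line and then follows a Hamiltonian path through the grid $10(\{1,\dots,M\}\times\{0,\dots,M-1\}^{b-1})$, with corners rounded by arcs of radius 4. In both cases the normal discs of radius 2 are disjoint. Using a parallel normal frame, a point $x'$ of such a disc has a *position* $\lambda$ and normal coordinates $\nu'\in\mathbb R^{b-1}$.

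A *hidden path* is a random function $z:\mathbb R\to\mathbb R^b$ that vanishes for $\lambda\le0$, is linear between consecutive integers, and has independent nodes $z(1),z(2),\dots$ uniform in $[0,M]^b$. For $x=(x',x'')\in\mathbb R^k$ put $\nu=(\nu',x''-z(\lambda))$. The *tube* is the set $\|\nu\|<1$.

Suppose that the first $j$ nodes have been revealed. An *inspection* at $x$ concerns the Euclidean ball of radius $1/M$ about $x$, and works as follows.

- If $x$ has no position, the ball misses the tube and nothing happens.
- If $\lambda\le j+2$, all nodes up to $\lceil\lambda\rceil+2$ are revealed.
- If $\lambda>j+2$, nothing is revealed, and the inspection *fails* if the ball meets the tube.

Thus $j$ grows by at most 4. After an inspection without failure, the part of the tube in the ball is known, and its positions are at most $j-1$ for the new $j$.

We also use random shifts $\zeta$, uniform in $[0,1)^m$. A shift can be revealed. An unrevealed shift can be *tested* at a point $\xi$, and the test *fails* if $\operatorname{gap}(\xi-\zeta)\le1/M$.

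**Lemma 2.3.** *Let a procedure act on independent paths and shifts. Suppose that, until the first failure, its actions are determined by the revealed data. Then a failure occurs within $J$ actions with probability at most $CJM^{-b}$.*

**Proof.** Run the procedure as if no failure ever occurred. This run reads only revealed data, so the unrevealed variables keep their original distribution. It agrees with the true run up to the first failure.

If $\lambda>j+2$, then $z(\lambda)$ is a convex combination of two unrevealed nodes, so its density is at most $(2/M)^b$. Failure requires $\|x''-z(\lambda)\|\le C$, which has probability at most $CM^{-b}$. A test fails with probability at most $CM^{-4k}$. Sum over the actions. ∎

**Lemma 2.4.** *For each curve there is a family of maps $H_s$ of $\mathbb R^k$, $s\in[0,1]$, with $H_0=I$ and a polynomial Lipschitz constant in $(s,x)$. Each $H_s$ maps a ball $\|x\|\le R=CM$ into itself and is the identity outside it.*

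*(a) For the long curve, an inspection without failure determines $H_s$ on the inspected ball. Moreover, $\|H_1(x)\|\ge M^{-2}$ unless $x$ lies in the tube at a position $\lambda\ge M^b-1$.*

*(b) For the straight curve, each $H_s$ is a homeomorphism whose inverse has a polynomial Lipschitz constant. Put $\ell(s)=s(M+5)-2$. Then $H_s$ depends only on $z|_{(-\infty,\ell(s)]}$, is the identity off the tube, and equals $H_1$ at positions $\lambda\le\ell(s)-1$. Moreover, $\|H_1(x)\|\ge M^{-2}$ unless $x$ lies in the tube at a position $\lambda\ge M-1$.*

**Proof.** (a) For $\|\nu\|\le1$ let

$$V_0(\nu)=\bigl(2\|\nu\|-1,\ (1-\|\nu\|)\nu\bigr).$$

Then $1/4\le\|V_0\|\le1$, and $V_0=e_1$ for $\|\nu\|=1$. Set

$$V=e_1+\min\{1,(M^b-\lambda)^+\}\,(V_0(\nu)-e_1)$$

in the tube and $V=e_1$ elsewhere. This map is $CM$-Lipschitz. Choose $R$ so that the tube, apart from its initial ray, lies in $\|x\|<R/2$. Let $\chi$ be a cutoff equal to 1 for $\|x\|\le R/2$ and to 0 for $\|x\|\ge R$. Put

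$$H_1(x)=\chi V(x)+(1-\chi)x,\qquad H_s=(1-s)I+sH_1.$$

Only the lower bound in the shell $R/2\le\|x\|\le R$ remains to be checked. There we can write $x=(x_1,\nu)$ and $V=(V_1,\mu\nu)$ with $\mu\ge0$. If $1-\chi\le1/(8R)$, then $\|H_1\|\ge\chi/4-1/8$. Otherwise there are two cases. If $\|\nu\|\ge1/2$, the second component of $H_1$ has norm at least $1/(16R)$. If $\|\nu\|<1/2$, then $x_1$ and $V_1$ have the same sign, and the first component has modulus at least $(R/2-1)/(8R)$.

(b) Let $h$ be the identity outside $[-2,M+2]$, equal to $\lambda-M$ on $[M-1,M+1]$, and linear on the two remaining intervals. Put

$$h_s(\lambda)=\min\bigl\{\lambda,\ \max\{h(\lambda),\ \lambda+M(\lambda-\ell(s))\}\bigr\}.$$

Its slopes lie between $1/(M+1)$ and $M+1$. It equals $h$ for $\lambda\le\ell(s)-1$ and is the identity for $\lambda\ge\ell(s)$. Let $\chi(\nu)$ be a cutoff equal to 1 for $\|\nu\|\le1/2$ and to 0 for $\|\nu\|\ge1$. In the global coordinates $(\lambda,\nu)$ define

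$$H_s(\lambda,\nu)=\bigl(\lambda+\chi(\nu)(h_s(\lambda)-\lambda),\ \nu\bigr).$$

A point of norm below $M^{-2}$ has $|\lambda|\le1$ and $\|\nu\|\le1/2$. Its preimage under $H_1$ therefore has a position in $[M-1,M+1]$. The other claims follow from the formula. ∎

These maps make one point hard to reach. We next use them to make a whole set hard to reach.

**Lemma 2.5.** *Let $E\subset\mathbb R^m$ be closed and invariant under integer translations. Let $0<\delta\le1/2$, with $1/\delta$ polynomial, and suppose that any two points of $E$ within distance $\delta$ agree in at least $k$ coordinates. Then there are a periodic function $D:\mathbb R^m\to\mathbb R^k$, a periodic cutoff $\chi$ and a linear map $A:\mathbb R^k\to\mathbb R^m$, all nonrandom and with polynomial Lipschitz constants, such that*

$$T_s(y)=y+A\bigl(H_{\min\{s,\chi(y)\}}(D(y))-D(y)\bigr)$$

*satisfies $|T_s(y)-y|\le\delta$ and*

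$$\|H_1(D(y))\|\ge M^{-2}\ \Longrightarrow\ \operatorname{dist}(T_1(y),E)\ge\delta M^{-4}.$$

*For the straight curve, the same formula with $H^{-1}$ gives $T_s^{-1}$.*

**Proof.** Fix an $m\times k$ matrix $A_0$ whose $k\times k$ minors are all nonzero. Write $y=y_\perp+A_0y_\parallel$, with $y_\perp$ orthogonal to the range of $A_0$. A vector $v$ with $k$ zero coordinates satisfies $|v_\parallel|\le C_0|v_\perp|$. Hence every piece of $E$ of diameter at most $\delta$ is the graph of a $C_0$-Lipschitz function of $y_\perp$. We extend these graphs by McShane's formula.

Put $\varrho=\delta/C_1$ and $\varrho_0=\varrho/C_1$, with $C_1$ a large constant. Let $\mathcal O$ be the open set of those $y$ for which some $x\in E$ has $|y_\perp-x_\perp|<3\varrho_0$ and $\|y_\parallel-x_\parallel\|<6\varrho$. For $y\in\mathcal O$ define

$$\alpha(y)=\min|y_\perp-x_\perp|,\qquad \varphi_i(y)=\min\bigl(x_{\parallel,i}+2C_0|y_\perp-x_\perp|\bigr),$$

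where the minima run over $x\in E$ with $|x-y|\le\delta/2$.

If $x^0$ attains $\alpha$, the second expression is at least $x^0_{\parallel,i}+C_0(|y_\perp-x_\perp|-\alpha)$. Therefore $|\varphi-x^0_\parallel|\le2C_0\alpha$, and all minimizers have $|y_\perp-x_\perp|\le3\alpha$. In particular they lie within $\delta/8$ of $y$. So the range of $x$ can be kept fixed locally, and $\alpha,\varphi$ are locally $C$-Lipschitz functions of $y_\perp$ alone.

Put $D=R(y_\parallel-\varphi)/\varrho$ and $A=\varrho A_0/R$. The set $\{y\in\mathcal O:\alpha\le2\varrho_0,\ \|D\|\le4R\}$ has distance at least $\delta/C$ from the complement of $\mathcal O$. It is a union of discs on which $\alpha$ is constant and $D(y+Ah)=D(y)+h$.

Let $\chi$ be the product of a cutoff in $\alpha$, falling from 1 to 0 on $[\varrho_0/2,\varrho_0]$, and a cutoff in $\|D\|$, falling from 1 to 0 on $[R,2R]$. Cut $D$ off outside the support of $\chi$, and extend both by zero. Their Lipschitz constants are at most $CM/\delta$.

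On each disc $\|D\|\le R$ with $\chi>0$, the value of $\chi$ is constant and $T_s$ is a copy of $H_{\min\{s,\chi\}}$. All other points are fixed. This gives the displacement bound and the inverse.

If $T_1(y)$ is within $\delta M^{-4}$ of $E$, then $\chi=1$ and $\|D\|<M^{-2}$ at that point. Then $y$ lies in the same disc, and $\|H_1(D(y))\|<M^{-2}$. ∎

We apply the lemma twice, with the same hidden path. First let $E_1$ be the set of points with at least $6k$ integer coordinates, and take $\delta=1/2$. Any two such points have at least $3k$ integer coordinates in common positions, so the lemma applies. It gives $T^1_s$, $D^1$ and the margin $\eta_1=M^{-4}/2$.

Next let $E_2$ consist of the points with at least $4k$ integer coordinates and distance at least $\eta_1/4$ from $E_1$, and take $\delta=\eta_1/8$. For two points of $E_2$ within $\delta$, the union of their sets of integer coordinates has fewer than $6k$ elements. So these sets share more than $2k$ elements, and we obtain $T^2_s$ and $D^2$.

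With $\eta=M^{-9}$ we have

$$\|H_1(D^1(y))\|\ge M^{-2},\quad \|H_1(D^2(T^1_1y))\|\ge M^{-2}\ \Longrightarrow\ \operatorname{gap}(T^2_1T^1_1y)\ge\eta.\tag{2.1}$$

Indeed, otherwise rounding $4k$ coordinates of $T^2_1T^1_1y$ would give a point within $\eta$ of it, at distance at least $7\eta_1/8-\eta$ from $E_1$. That point would belong to $E_2$, contradicting the margin $M^{-8}/16$.

Choose a polynomial integer $\Lambda$ such that $D^1$ and $D^2\circ T^1_1$ are Lipschitz from $|\cdot|$ to $\|\cdot\|$ with constant $\Lambda/(3M)$, for both curves. A *cell* is a cube of the standard partition of a torus into cubes of side $1/\Lambda$.

We call the maps of the next lemma *sieves*. To inspect a sieve at $y$ means to inspect its path at $D^1(y)$ and then at $D^2(T^1_1y)$.

**Lemma 2.6.** *(a) There is a random equivariant map $S=I+\phi$ of $\mathbb R^m$ with $|\phi|\le1$ and a polynomial Lipschitz constant. Suppose that fewer than $M^b/10$ inspections have been made and none has failed. Then, at every inspected point $y$, the germ of $S$ is known and $\operatorname{gap}(S(y))\ge\eta$.*

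*(b) There are random equivariant homeomorphisms $W_{s,s'}$ of $\mathbb R^m$, $s,s'\in[0,1]$, and a random periodic function $L:\mathbb R^m\to[0,1]$, with the following properties.*

1. *$W_{0,s'}=I$ and $|W_{s,s'}-I|\le1$. The maps $W$, $W^{-1}$ and $L$ have polynomial Lipschitz constants in all variables.*
2. *$W_{s,L(y)}=W_{s,1}$ within distance $1/\Lambda$ of $y$.*
3. *An inspection at $y$ without failure determines $L(y')$ and the entire map $W_{s,L(y')}$, for all $s$ and all $|y'-y|\le1/\Lambda$.*
4. *If no inspection has failed and an inspected point has $\operatorname{gap}(W_{1,1}(y))<\eta$, then the inspected points meet at least $M/C$ cells of $\mathbb T^m$.*

**Proof.** (a) Take $S=T^2_1T^1_1$ for the long curve. At most $8M^b/10$ nodes are revealed, so no inspection has met the tube at a position $\ge M^b-1$. Apply Lemma 2.4(a) and (2.1).

(b) For the straight curve put

$$W_{s,s'}=T^2_{\min\{(2s-1)^+,s'\}}\circ T^1_{\min\{2s,s'\}}.$$

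Let $L_0(y)$ be the least $s'\in[0,1]$ such that $\ell(s')\ge\min\{\lambda+1,M+3\}$ whenever $D^1(y)$ or $D^2(T^1_1y)$ lies in the tube at position $\lambda$. The second factor of $W_{s,1}$ acts only when the first is $T_1^1$. Hence Lemma 2.4(b) gives $W_{s,s'}(y)=W_{s,1}(y)$ for $s'\ge L_0(y)$. Set

$$L(y)=\sup_{y'}\bigl(L_0(y')-(\Lambda|y-y'|-1)^+\bigr).$$

This function is $\Lambda$-Lipschitz, and properties 1 and 2 follow.

The value $L(y)$ depends only on $L_0$ within $2/\Lambda$ of $y$, and is at most the supremum of $L_0$ there. An inspection at $y$ determines $L_0$ within $3/\Lambda$ of $y$, and on that ball $\ell(L_0)$ does not exceed the number of revealed nodes. This proves property 3.

In property 4, (2.1) and Lemma 2.4(b) show that at least $M$ nodes have been revealed. So $\lceil\lambda\rceil$ has taken at least $M/4$ values in the inspections. By the choice of $\Lambda$, one cell contributes a bounded number of values. ∎

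## 3. Construction and analysis of hard equations

We first build a *coarse map* $g$ and a close approximation $\tilde g$. The last digits of $g$ disclose the random shifts used in it, while $\tilde g$ does not. A *mask* then replaces $g$ by $\tilde g$, using auxiliary variables supplied by smaller copies of the construction. To defeat $g$ once, a method must defeat these smaller copies at about $M$ different places.

To make different places independent, we cover $\mathbb T^P$ by $P+1$ grids of mesh $1/\Lambda$. The grid of *color* $c\in\{0,\dots,P\}$ is shifted by $c\mathbf 1/((P+1)\Lambda)$. Its cubes are called *rooms*.

Every point has distance at least $1/(2(P+1)\Lambda)$ from the walls of some color, because each coordinate excludes at most one color. Hence there are $C\Lambda$-Lipschitz cutoffs $\beta_c,\omega_c$, vanishing near the walls of color $c$, such that

$$\sum_c\omega_c=1,\qquad \beta_c=1\ \text{ wherever }\ \omega_c>0.$$

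For $P=0$ there is one room and one cell, and $\beta_0=\omega_0=1$.

For $0<\epsilon\le1/8$ let $\Pi_\epsilon$ act on each coordinate by the increasing, piecewise linear, equivariant map that fixes the integers and sends $[\eta^3/2,1-\eta^3/2]$ onto $[\frac12-\epsilon,\frac12+\epsilon]$. Its slopes lie between $\epsilon$ and $\eta^{-3}$.

Let $\operatorname{saw}$ be the 1-periodic, 1-Lipschitz function equal to the identity on $[-\frac14,\frac14]$. For $\xi\in\mathbb R^m$ let $\operatorname{med}(\xi)$ be the $(m/2)$-th smallest of the numbers $8\operatorname{saw}(\xi_l-\frac12)$. This function is 8-Lipschitz and bounded by 2. Moreover,

$$\operatorname{gap}(\xi)\ge\eta^3/2,\quad |h|\le1\ \Longrightarrow\ \bigl|\operatorname{med}(\Pi_\epsilon\xi+\tfrac h8\mathbf 1)-h\bigr|\le8\epsilon,\tag{3.1}$$

since more than $5k$ of the $9k$ numbers lie within $8\epsilon$ of $h$.

The coarse map depends on a parameter $u\in\mathbb T^P$, where $P\le C$. It acts on $x=(y,\kappa,\xi)\in\mathbb R^d$. Here $y\in\mathbb R^m$, and $\kappa$ consists of blocks $\kappa_{ci}\in\mathbb R^m$ with $0\le c\le P$ and $1\le i\le m$. Put

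$$\bar u=(u,\kappa)\in\mathbb T^{\bar P},\qquad \bar P=P+(P+1)m^2.$$

The variable $\xi$ consists of blocks $\xi_{ci}\in\mathbb R^m$ with $0\le c\le\bar P$ and $1\le i\le m$.

The random data are independent: one sieve $S=I+\phi$, one sieve $(W,L)$ for each room of $\mathbb T^P$, and one shift $\zeta$ for each room of $\mathbb T^{\bar P}$. In a formula with index $c$, the data belong to the room of color $c$ that contains $u$ or $\bar u$.

Let $1/\epsilon$ be an integer. Define $g$ by the following successive assignments, each made for all indices:

$$
\begin{aligned}
&\text{(G1)}&\xi_{ci}&\leftarrow\epsilon\bigl[\Pi_\epsilon(\xi_{ci}/\epsilon-\beta_c(\bar u)\zeta)+\tfrac18\phi_i(y)\mathbf 1\bigr],\\
&\text{(G2)}&y_i&\leftarrow y_i+\textstyle\sum_c\omega_c(\bar u)\operatorname{med}(\xi_{ci}/\epsilon),\\
&\text{(G3)}&\kappa_{ci}&\leftarrow W_{s,1}(\kappa_{ci}),\qquad s=\min\{\beta_c(u),\,(2-8\operatorname{gap}(y)/\eta)^+\},\\
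&\text{(G4)}&\kappa_{ci}&\leftarrow\Pi_{\eta/16}(\kappa_{ci})+\tfrac18\phi_i(y/\eta^2)\mathbf 1,\\
&\text{(G5)}&y_i&\leftarrow y_i+\eta^2\textstyle\sum_c\omega_c(u)\operatorname{med}(\kappa_{ci}),\\
&\text{(G6)}&y&\leftarrow\Pi_{1/1000}(y).
\end{aligned}
$$

The approximation $\tilde g$ is obtained by two changes. In (G2), each median $\mu$ is replaced by the point of $[\mu-8\epsilon,\mu+8\epsilon]$ nearest to $\phi_i(y)$. At the end, the original $\xi$ is returned.

We also need a local version $g_{a,\tau}$, for $a\in\mathbb R^d$ and $\tau\in[0,1]$. Let $\hat\kappa$ be the $\kappa$-component of $g^{-1}(a)$, and change $g$ as follows.

- In (G1), multiply $\zeta$ by a cutoff in the torus distance from $\kappa$ to $\hat\kappa$, falling from 1 to 0 on $[1/\Lambda,2/\Lambda]$.
- In (G3), use $W_{\tau s,L(\hat\kappa_{ci})}$.
- In every step except (G3), replace the new value by $(1-\tau)\cdot\text{old}+\tau\cdot\text{new}$.

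**Lemma 3.1.** *The maps $g$ and $g_{a,\tau}$ are equivariant homeomorphisms, $|g-I|\le C$, and $g_{a,0}=I$. There is a polynomial integer $Q\ge\Lambda$, independent of $\epsilon$, such that:*

*(a) $|\tilde g-g|\le Q\epsilon$;*

*(b) $g$, $\tilde g$ and $g_{a,\tau}$ are $Q$-Lipschitz in the parameters $(u,a,\tau)$;*

*(c) these maps, $g^{-1}$ and $g_{a,\tau}^{-1}$ are $Q\epsilon^{-2}$-Lipschitz in their argument;*

*(d) the $\kappa$-component of $g^{-1}(v)$ is $Q$-Lipschitz in $(u,v)$;*

*(e) $g_{a,1}^{-1}=g^{-1}$ within distance $1/Q$ of $a$.*

**Proof.** Each step changes one of the groups $y,\kappa,\xi$ bijectively and fixes the other two. Changes of room cause no discontinuity, since $\beta_c$ vanishes near the walls.

In the variables $(y,\kappa,\xi/\epsilon)$, every step has a polynomial Lipschitz constant independent of $\epsilon$, jointly with its parameters. The same holds for the inverse steps, except that the inverse of (G1) has an extra factor $1/\epsilon$. The input $\kappa$ is recovered by inverting (G3)–(G6) only, and these steps do not involve $\xi$. This proves (d), and then (b) and (c).

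The two changes that define $\tilde g$ have size at most $C\epsilon$, which gives (a). Finally, take $Q$ at least $\Lambda$ times the Lipschitz constant found for (d). If $|v-a|\le1/Q$, then $x=g^{-1}(v)$ has $|\kappa-\hat\kappa|\le1/\Lambda$. By Lemma 2.6(b), $g_{a,1}(x)=g(x)$, which gives (e). ∎

From now on,

$$t=Q^{-3},\qquad\epsilon=Q^{-5}.$$

Call $Y\in\mathbb R^m$ *good* if at least $5k$ of its coordinates have distance less than $1/500$ from $\mathbb Z+\frac12$. This is an open condition. The symbol $\Delta$ denotes the difference between the values of a quantity at two arbitrary inputs.

**Lemma 3.2 (the mask).** *For each $u$ there is a homeomorphism $(x,\mathbf Y)\mapsto(x_+,\mathbf Y_+)$ of $\mathbb R^d\times(\mathbb R^m)^{4d}$ with the following properties, where $B$ is polynomial.*

*(a) $|x_+-\tilde g(x)|\le Ct$ and $|\mathbf Y_+-\mathbf Y|\le1$.*

*(b) With $\mathcal E=|\Delta x_+|+Q|\Delta u|+Bt|\Delta\mathbf Y_+|$,*

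$$|\Delta x_+|\le B(|\Delta x|+|\Delta u|)+Ct|\Delta\mathbf Y|,\qquad t|\Delta\mathbf Y_+|\le B(|\Delta x|+|\Delta u|+t|\Delta\mathbf Y|),\tag{3.2}$$

$$t|\Delta\mathbf Y|\le C\mathcal E,\qquad|\Delta\kappa|\le CQ\mathcal E,\qquad|\Delta x|\le B\mathcal E.\tag{3.3}$$

*(c) If all blocks of $\mathbf Y=(Y_1,\dots,Y_{4d})$ are good, the germ of the mask at $(u,x,\mathbf Y)$ depends on the random data only through the germ of $\tilde g$ at $(u,x)$.*

*(d) In general, that germ is determined by the germs of $g$ and $\tilde g$ at $(u,x)$ and one germ of $(u,a,\tau,\theta)\mapsto g_{a,\tau}^{-1}(\theta)$. The point $(a,\tau,\theta)$ is determined by $g(x)$ and $\mathbf Y$, and $|a-g(x)|\le Ct$.*

The essential feature of (b) is that the two constants linking $x_+$ and $t\mathbf Y$ do not depend on $M$.

**Proof.** *Coordinates.* For $Y\in\mathbb R^m$ with coordinates $Y^1,\dots,Y^m$, put

$$\Sigma(Y)=-\frac1m\sum_{j}\exp(2\pi\mathbf iY^j),\qquad r(Y)=\tan\bigl(\tfrac12\arg\Sigma(Y)\bigr),$$

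where $r$ is defined for $\Sigma\notin(-\infty,0]$. Adding $h\mathbf 1$ to $Y$ multiplies $\Sigma$ by $\exp(2\pi\mathbf ih)$. If $Y$ is good, then $\operatorname{Re}\Sigma>0.1$, so $|r|<1$. Put

$$\sigma=\min_l|\Sigma(Y_l)|,\qquad r=(r(Y_l))_l=(r',r'')\in\mathbb R^d\times\mathbb R^{3d}.$$

Consider a homeomorphism of the variable $r$ that depends continuously on $\sigma$ and is the identity for $\sigma\le0.04$ and for $|r|\ge C$. It induces a homeomorphism of $\mathbf Y$, which slides each $Y_l$ by less than 1 along $\mathbf 1$ and preserves $\sigma$.

*A rotating torus.* There are a constant $r_0>0$, a smooth embedding $\iota:\mathbb T^d\times\{|r''|\le r_0\}\to\mathbb R^{4d}$, and a smooth family of diffeomorphisms $O_{a,\tau}$, $a\in\mathbb T^d$, $\tau\in[0,1]$, supported in a fixed ball, such that

$$\iota(\theta,r'')=(\theta,r'')\ \text{ for }|\theta|\le r_0,\qquad O_{a,0}=I,\qquad O_{a,1}\,\iota(\theta,r'')=\iota(\theta+a,r'').$$

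By taking products it suffices to treat $d=1$, where we use the belt trick. Identify $\mathbb R^4$ with the quaternions. Let $\iota_0(\theta,r'')=\exp(2\pi\mathbf i\theta)(1+r'')$ for small $r''\in\operatorname{span}(1,\mathbf j,\mathbf k)$. The unit quaternion

$$U(a,\tau)=\exp(\pi\mathbf ia)\exp\bigl(-\pi a(\mathbf i\cos\pi\tau+\mathbf j\sin\pi\tau)\bigr)$$

is 1-periodic in $a$. It equals 1 for $\tau=0$ and $\exp(2\pi\mathbf ia)$ for $\tau=1$. Take the maps $r\mapsto U(a,\tau\chi_0(\|r\|))r$, where $\chi_0$ is smooth and falls from 1 to 0 on $[2,3]$. Then change coordinates by a diffeomorphism of $\mathbb R^4$ that agrees with $\iota_0^{-1}$ near 1.

*A shrinking map.* Let $\Gamma_1$ be the radial map, for the maximum norm, that equals $tr$ for $|r|\le4$, equals $r$ for $|r|\ge5$, and has a linear radial profile in between. Put $\Gamma_\tau=(1-\tau)I+\tau\Gamma_1$. The inverse $\Gamma_\tau^{-1}$ is $(C/t)$-Lipschitz in $\tau$, and its local Lipschitz constant at $r^\circ$ is at most

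$$C\min\{1/t,\ 1+1/|r^\circ|\}.\tag{3.4}$$

*Definition of the mask.* Let $\tau_1,\tau_2,\tau_3$ be cutoffs in $\sigma$, rising from 0 to 1 on $[0.04,0.05]$, $[0.06,0.07]$ and $[0.08,0.09]$ respectively. Call $\mathbf Y$ *central* if $\sigma\ge0.07$ and $|r|\le4$. Let $\psi(\mathbf Y)$ be a fixed bounded Lipschitz function equal to $r'$ at central points, and let $\chi(v)=\min\{1,(3-|v|)^+\}$. The mask consists of four moves.

1. Put $a=g(x)-t\psi(\mathbf Y)$.
2. Replace $r$ by $O_{a,\tau_1}\Gamma_{\tau_2}r$.
3. If the result has the form $\iota(\theta,r'')$, replace $\theta$ by $g_{a,\tau}^{-1}(\theta)$, where $\tau=\tau_1\chi(3r''/r_0)$. Moves 2 and 3 define $\mathbf Y_+$.
4. If the $r$-coordinate of $\mathbf Y_+$ is $\iota(\theta,r'')$, put
$$x_+=a+\tau_3\,\chi\Bigl(\frac{(g(\theta)-a,\ r'')}{t}\Bigr)(\tilde g-g)(\theta),$$
where $g(\theta)-a$ is reduced modulo $\mathbb Z^d$ to be nearest to 0. Otherwise put $x_+=a$.

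Move 1 is a bijection in $x$ for fixed $\mathbf Y$. Moves 2 and 3 are bijections in $\mathbf Y$ for fixed $a$. For fixed $\mathbf Y_+$, the term added in move 4 has Lipschitz constant at most $Q\epsilon/t=1/Q$ in $a$. So the mask is a homeomorphism, and both it and its inverse have polynomial Lipschitz constants, jointly with $u$.

If $\mathbf Y$ is central, move 2 produces $\iota(a+tr',tr'')=\iota(g(x),tr'')$. By Lemma 3.1(e), move 3 turns this into $\iota(x,tr'')$.

Conversely, suppose that the term added in move 4 is nonzero. For the same $a$ and $\sigma$, the central point with coordinate $(g(\theta)-a,r'')/t$ is mapped to the same output by moves 2 and 3. By injectivity, the input was that point. Hence, in terms of the input,

$$x_+=g(x)-t\psi(\mathbf Y)+\tau_3\,\chi(r)\,(\tilde g-g)(x),\tag{3.5}$$

where the last term is zero at noncentral points. This gives (a), (d) and (3.2). If all blocks are good, then $x_+=\tilde g(x)-tr'$ and the new $r$-coordinate is $\iota(x,tr'')$. This gives (c).

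*The inverse estimates.* Inverting move 4 gives, with a polynomial $B_1$,

$$|\Delta a|\le2|\Delta x_+|+CQ|\Delta u|+B_1|\Delta\mathbf Y_+|.$$

We claim that, after enlarging $B_1$,

$$t|\Delta\mathbf Y|\le C(|\Delta a|+Q|\Delta u|)+B_1|\Delta\mathbf Y_+|.\tag{3.6}$$

It suffices to prove this locally in $(u,a,\mathbf Y_+)$, and only where moves 2 and 3 act. Let $r^\circ=\Gamma_{\tau_2}r$.

Suppose first that $\sigma<0.06$ or $|r^\circ|>1/(2Q)$. By Lemma 3.1(b), $r^\circ$ is $CQ$-Lipschitz in $(u,a)$ for fixed $\mathbf Y_+$. The map $\Gamma_{\tau_2}^{-1}$ is either the identity or, by (3.4), locally $CQ$-Lipschitz. Since $tQ^2\le1$, (3.6) follows.

Suppose next that $\sigma>0.05$ and $|r^\circ|<1/Q$. Then $\tau_1=\tau=1$. By Lemma 3.1(e), the output $\iota(\theta,r'')$ satisfies $r^\circ=(g(\theta)-a,r'')$. For fixed $\mathbf Y_+$ this is 1-Lipschitz in $a$ and $Q$-Lipschitz in $u$. Now (3.6) follows from the bound $C/t$ in (3.4).

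The two cases cover all points, and we obtain $t|\Delta\mathbf Y|\le C\mathcal E$. Since $g(x)=a+t\psi(\mathbf Y)$, also $|\Delta g(x)|\le C\mathcal E$. Lemma 3.1(b)–(d) gives the rest of (3.3). ∎

**Definition 3.3.** A *gate* over $\mathbb T^P$ is a random family of homeomorphisms $G_u(X)=(Y,Z)$, $u\in\mathbb T^P$, with *head* $Y\in\mathbb R^m$, defined recursively as follows.

The gate of depth 0 is the identity of $\mathbb R^m$. A gate of depth $j\ge1$ has its own coarse map and mask, and $4d$ independent *children* $G^l$ of depth $j-1$ over $\mathbb T^{\bar P}$. For $X=(x,X_1,\dots,X_{4d})$, with $x=(y,\kappa,\xi)$, compute

$$(Y_l,Z_l)=G^l_{(u,\kappa)}(X_l/t).$$

Apply the mask to $(x,\mathbf Y)$, and put

$$G_u(X)=(x_+,\ t\mathbf Y_+,\ tZ_1,\dots,tZ_{4d}).$$

The head is the $y$-component of $x_+$.

Each $G_u$ is a composition of two homeomorphisms, and $|G_u(X)-X|\le C$ by induction. We use only the gate of depth $q+1$ over $\mathbb T^0$ and its descendants. All their dimensions, and their number, depend on $q$ alone.

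**Lemma 3.4.** *Each of these gates satisfies*

$$|\Delta Y|\le CB(|\Delta X|+|\Delta u|),\qquad|\Delta Z|\le CB^2(|\Delta X|+|\Delta u|),$$

$$|\Delta X|\le CB(|\Delta Y|+Q|\Delta u|+B|\Delta Z|).$$

**Proof.** We use induction on the depth, the case 0 being clear. The children satisfy

$$t|\Delta Y_l|\le CB(|\Delta X_l|+t|\Delta\bar u|),\qquad t|\Delta Z_l|\le CB^2(|\Delta X_l|+t|\Delta\bar u|).$$

Substitution in (3.2) gives the first two estimates.

For the third, note that $\mathcal E\le C(|\Delta Y|+Q|\Delta u|+B|\Delta Z|)$, and that $|\Delta x|\le B\mathcal E$ by (3.3). The children satisfy

$$|\Delta X_l|\le CB\bigl(t|\Delta Y_l|+tQ|\Delta\bar u|+Bt|\Delta Z_l|\bigr).$$

By (3.3), the first term in parentheses is at most $C\mathcal E$, and the second is at most $CtQ^2\mathcal E\le C\mathcal E$. The third is at most $B|\Delta Z|$. ∎

Thus the power of $B$ does not grow with the depth.

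Now let a deterministic method evaluate the top gate at $N\le M^q+1$ points. Each point specifies one input $(u,X)$ for every descendant gate. A *hit* of a gate is such an input at which its head is not good. Let $h(G)$ be the number of cells of $\mathbb T^P$ that contain the parameter of a hit of $G$.

**Lemma 3.5.** *For each gate $G$ of positive depth, with probability at least $1-CNM^{-b}$,*

$$h(G)\le\frac CM\sum_lh(G^l).\tag{3.7}$$

**Proof.** Fix all random data except those of the coarse map of $G$. In particular, the children are now known maps. The answer to each evaluation is then determined by the germ of $G$ at its input.

Call an input of $G$ *exposed* if $\bar u=(u,\kappa)$ lies within $4/\Lambda$ of the parameter of a present or earlier hit of a child. At each evaluation we do the following.

1. If a child has a hit, reveal the shifts of all rooms within $3/\Lambda$ of $\bar u$.
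2. For each color $c$, if the shift of the room containing $\bar u$ is unrevealed, test it at the points $\xi_{ci}/\epsilon$, $1\le i\le m$.
3. If the input is exposed, then for each $c$ inspect the sieve $W$ of the room containing $u$ at the points $\kappa_{ci}$, $1\le i\le m$.
4. Inspect $S$ at every point where the computation below needs $\phi$.

We claim that, in the absence of failures, the revealed data determine the germ of $G$.

Consider $\tilde g$ first. For a color whose shift is unrevealed, the test and (3.1) show that the modified median equals $\phi_i(y)$ near the input, wherever $\omega_c>0$. The contributions of the other colors are known. So the germ of the value $\tilde y$ after the modified step (G2) is known.

If the input is not exposed, all its shifts are unrevealed, and $\tilde y=S(y)$ has gap at least $\eta$. Then (G3) is the identity nearby. If the input is exposed, (G3) is known nearby by action 3. The remaining steps need only one germ of $\phi$. Thus the germ of $\tilde g$ is known. If no child has a hit, the claim follows from Lemma 3.2(c).

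If a child has a hit, the input is exposed and its shifts are revealed, so the germ of $g$ is known too. Let $a$ be as in Lemma 3.2(d). By Lemma 3.1(d),

$$|\hat\kappa-\kappa|\le CQt<1/\Lambda.$$

The maps $W_{s,1}$ are known on the corresponding balls. So the germ of $\hat\kappa$ is found by inverting (G3)–(G6), with one germ of $\phi$. The map $g_{a,\tau}$ uses only shifts revealed in action 1, and maps $W_{\tau s,L(\hat\kappa_{ci})}$ that are entirely known by Lemma 2.6(b). Inverting its six steps at $\theta$ needs two more germs of $\phi$, and never requires inverting $S$. This proves the claim.

There are at most $CN<M^b/10$ actions in all. By Lemma 2.3, none fails with probability at least $1-CNM^{-b}$. Assume that none does.

Call a room of $\mathbb T^P$ *finished* if its sieve has been inspected at a point whose image under $W_{1,1}$ has gap less than $\eta$. We show that the parameter $u$ of every hit of $G$ lies in a finished room.

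At a hit, the value of $y$ after (G5) in the evaluation of $\tilde g$ has gap less than $\eta^3/2$. Otherwise (G6) and Lemma 3.2(a) would make the head good. Step (G5) moves $y$ by at most $2\eta^2$, so $\operatorname{gap}(\tilde y)\le\eta/8$. Hence the input is exposed, and $s=1$ in (G3) for all colors with $\omega_c(u)>0$.

If none of the corresponding rooms were finished, (3.1) would place the result of (G5) within $\eta^3/2$ of $\eta^2S(\tilde y/\eta^2)$. This point has gap at least $\eta^3$, by Lemma 2.6(a) and the inclusion $\mathbb Z\subset\eta^2\mathbb Z$. That is a contradiction.

A room meets at most $C$ cells, so there are at least $h(G)/C$ finished rooms. By Lemma 2.6(b), the inspected points of each finished room meet at least $M/C$ cells of $\mathbb T^m$. This gives at least $Mh(G)/C$ pairs consisting of a finished room and such a cell.

Every pair comes from an exposed input, and therefore from a hit of a child within $4/\Lambda$ of that input's $\bar u$. One cell of $\mathbb T^{\bar P}$ containing such a hit accounts for at most $C$ pairs. This proves (3.7). ∎

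**Theorem 3.6.** *There is an absolute constant $c_0$ with the following property. For every integer $p\ge1$ there are $n\le(2p)^{c_0p^2}$ and $K_0$ such that, for every $K\ge K_0$ and every randomized method making at most $K^p$ evaluations, there is an $F\in\mathcal F(n,K)$ on which the output $x$ satisfies*

$$\Pr\bigl[\|F(x)\|\le1/2\bigr]\le K^{-p}.$$

**Proof.** Let $G$ be the gate of depth $q+1$ over $\mathbb T^0$, acting on $\mathbb R^n$. We have $\|G(0)\|\le C$. Let $\Theta$ be a radial homeomorphism, with bi-Lipschitz constant depending only on $q$, that maps the spheres of radii $1/10$ and $C$ to those of radii $1/2$ and $1$. Put $F=\Theta\circ G$.

By Lemma 3.4, $F$ and $F^{-1}$ are $CB^2$-Lipschitz. Hence $F\in\mathcal F(n,M^e)$ for all large $M$, where the integer $e$ does not depend on $q$.

Choose $q=2ep$ and $M=\lfloor K^{1/e}\rfloor$. For large $K$ we then have $F\in\mathcal F(n,K)$ and $K^p\le M^q$. Fix the random numbers of the method, and count its output as one more evaluation, so that $N\le M^q+1$.

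By Lemma 3.5, inequality (3.7) holds for all gates simultaneously, except with probability at most

$$CNM^{-b}\le M^{-q}\le K^{-p}.$$

Each gate of depth 0 has $h\le N$. Applying (3.7) through the $q+1$ levels gives

$$h(G)\le CNM^{-q-1}<1.$$

So $G$ has no hit, and its head is good at every evaluated point. This implies $\|G\|>1/10$, and thus $\|F\|>1/2$, at all these points. Averaging over the random numbers of the method and selecting a realization of $G$ proves the probability bound.

A gate $j$ levels below the top has $P+1=(m^2+1)^j$ and $d\le3(m^2+1)^{j+2}$, and it has $4d$ children. Therefore $n\le m^{O(q^2)}$. Since $m=18(2q+1)$, this is the stated bound on $n$. ∎

## 4. Applications

Let $\mathcal N(n,K)$ be the least number of evaluations with which some method finds a point with $\|F(x)\|\le1/2$, with probability at least $1/2$, for every $F\in\mathcal F(n,K)$.

### Case 1: Invertible dd without a modulus of continuity

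**Corollary 4.1.** *No polynomial in $n$ and $K$ bounds $\mathcal N(n,K)$. More precisely, there is an absolute $c>0$ such that, for all large $n$,*

$$c\sqrt{\frac{\log n}{\log\log n}}\le\liminf_{K\to\infty}\frac{\log\mathcal N(n,K)}{\log K}\le\limsup_{K\to\infty}\frac{\log\mathcal N(n,K)}{\log K}\le2n.$$

**Proof.** Theorem 3.6 extends to every larger dimension by taking the product of $F$ with an identity map. This gives the lower bound and the first assertion.

For the upper bound, the solution lies in the ball $\|x\|\le K$. Evaluate $F$ on a $1/(2K)$-net of this ball, which can be chosen with at most $(1+4K^2)^n$ points. ∎

The corollary covers Broyden's methods with any restarts, line searches or random perturbations. It covers secant and Steffensen methods whose dd are formed from finitely many values of $F$, each counted as an evaluation. It also covers generalized Newton methods, because Clarke's Jacobian at a point is determined by the germ there.

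### Case 2: Invertible and regularly continuous dd

Suppose in addition that $F$ has a dd, defined also for $x=y$, with

$$\|[x,y;F]-[u,v;F]\|\le w(\|x-u\|+\|y-v\|),\tag{4.1}$$

where $w$ is nondecreasing and $w(0+)=0$. The $w$-regular continuity of [2, 8] implies (4.1), because $w^{-1}$ is then convex and hence superadditive. The following standard estimate for coordinate search is included for comparison.

**Proposition 4.2.** *Let $F\in\mathcal F(n,K)$ satisfy (4.1), and let $h>0$ satisfy $K^2h+w(h)\le1/(2K\sqrt n)$. Start at 0 and repeatedly move to the point $x\pm he_i$ with the smallest residual. Then a point with $\|F(x)\|\le1/2$ is reached within $\lceil K\sqrt n/h\rceil$ steps of $2n$ evaluations each.*

**Proof.** By (4.1), $J=[x,x;F]$ is the derivative of $F$ at $x$. Its singular values lie in $[1/K,K]$. Hence some $v=\pm e_i$ satisfies $\langle Jv,F(x)\rangle\le-\|F(x)\|/(K\sqrt n)$. If $\|F(x)\|\ge1/2$, then

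$$\|F(x+hv)\|\le\|F(x)\|-\frac h{K\sqrt n}+K^2h^2+hw(h)\le\|F(x)\|-\frac h{2K\sqrt n}.$$

Since $\|F(0)\|\le1$, the bound follows. ∎

For $w(s)=cs$ this amounts to $O(n^2K^2(K^2+c))$ evaluations, without derivatives or inverses.

**Remark 4.3.** (a) The operators of Theorem 3.6 have structure at the scales $1,t,\dots,t^{q+1}$. A modulus of continuity limits how fine such structure can be, whereas (1.2) does not.

(b) Gradient operators on the whole space cannot give a bound of this kind, as the known device of subtracting two Moreau envelopes shows (compare [15]). Let $F=\nabla f\in\mathcal F(n,K)$, and let $y_\pm$ solve the contraction equations $y_\pm=x\pm F(y_\pm)/(4K)$. The difference of the upper and lower envelopes of $f$ with parameter $1/(4K)$ is nonnegative, is at most 1 at the origin, and has the $O(K)$-Lipschitz gradient $F(y_+)-F(y_-)$. Since $\|F(y_\pm)-F(x)\|\le\|F(x)\|/3$, this gradient has norm at least $\|F(x)\|/(3K^2)$. Gradient descent therefore reaches residual $1/2$ in a number of steps polynomial in $K$.

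## Conclusion

Uniformly bounded and uniformly invertible divided differences make an equation on $\mathbb R^n$ uniquely solvable and well conditioned. We have shown that they do not make it solvable with polynomially many local evaluations in $n$ and $K$, even by randomized methods in exact arithmetic. Every convergence theory with such a cost bound must therefore assume more, for example a modulus of continuity or a gradient structure. Two questions remain open: the true growth of the exponent in Corollary 4.1, and whether the cost is polynomial in $n$ for each fixed $K$.
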